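# RECIPROCITY: WHICH DECENTRALIZED METHODS TOLERATE LOCAL ADAPTIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In decentralized adaptive training, each node rescales its updates with its own preconditioner. Convergence then depends on where the rescaling is placed relative to communication. This paper characterizes the placements that work, in a class that includes directed and time-varying gossip, momentum, gradient tracking, delays and compression. Each method in the class has three steady-state gain matrices. If they satisfy a symmetry condition, which we call *reciprocity*, the method has the descent guarantee of centralized preconditioned gradient descent, however the preconditioners vary across nodes and time. Otherwise, diagonal preconditioners with a bounded eigenvalue ratio make it diverge exponentially on nearly isotropic quadratic losses, for every sufficiently small learning rate. It follows that quadratic penalties are the only tolerant methods that share no gradients, and that every exact tolerant method must track the average gradient. We also prove linear speedup for a tracking method whose nodes run different, uncoordinated optimizers.

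## 1 INTRODUCTION

On one machine, adaptivity is safe in a strong sense. Let $f$ be $L$-smooth and $x^{(t+1)}=x^{(t)}-P^{(t)}\nabla f(x^{(t)})$. For *every* sequence $0\preceq P^{(t)}\preceq I/L$,

$$\sum_t\langle\nabla f(x^{(t)}),P^{(t)}\nabla f(x^{(t)})\rangle\le 2\big(f(x^{(0)})-\inf f\big).\tag{1}$$

The preconditioner can therefore be designed freely.

On a network this freedom can be lost. DAdam (Nazari et al., 2019) can miss every stationary point (Chen et al., 2021). The paper *Communicate Then Adapt*, cited below as [CTA], traces this failure to the order of the operations. Its remedy, DAG-Adam, applies Adam to the gradient of a consensus-penalized loss. That comparison covers three orderings and symmetric weights. It leaves open which other designs work, whether the bias of the penalty can be avoided, and what happens on the directed graphs used in its experiments.

We answer these questions for worst-case local preconditioners. Call a design *immune* if it satisfies the analogue of (1). The contributions are as follows.

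- We prove that a design is immune if and only if it is reciprocal (Theorem 1). Informally, the influence of node $j$'s gradient on node $i$'s optimizer must mirror the influence of node $i$'s steps on node $j$'s model. Every other design can diverge exponentially under bounded diagonal preconditioners.
- We deduce that the structure of DAG-Adam is immune exactly when its weight matrix is reversible. It is essentially the only immune structure that keeps gradients local. Immunity and exactness together force gradient tracking (Corollaries 1 and 2).
- For a reciprocal tracking method, we prove a non-convex stochastic rate with linear speedup and no heterogeneity assumption (Theorem 2). The local preconditioners need not agree, vary slowly, or be independent of the current sample.

**Related work on decentralized adaptive methods.** One remedy is to make the nodes agree on second moments (Chen et al., 2021) or on step sizes (Chen et al., 2026). Gradient tracking is known to tolerate uncoordinated scalar steps (Nedić et al., 2017; Pu et al., 2021; Ghaderyan & Werner, 2025). It has been combined with Adam (Carnevale et al., 2023), normalization (Li et al., 2024), and momentum with accelerated gossip (Huang et al., 2024). Sun & Tao (2026) discuss the fixed-point bias of client preconditioners. These works give sufficient conditions or particular failures. Van Scoy & Lessard (2022) decompose linear decentralized methods without local preconditioning. We know of no earlier necessary and sufficient condition.

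**Related work on potentials and stability.** Our sufficiency proof is a dissipativity argument (Willems, 1972), and reciprocity makes the steady-state dynamics a weighted potential game (Monderer & Shapley, 1996). Deriving a potential from restricted reachability goes back to Carathéodory (1909). The passage to diagonal preconditioners uses the unboundedness of triangular truncation (Kwapień & Pełczyński, 1970), which also underlies Oswald's (1994) worst-case analysis of Gauss–Seidel iterations.

## 2 DECENTRALIZED ADAPTIVE STRUCTURES AND THEIR LIMITATION

**Problem.** A network of $n\ge2$ nodes minimizes $f=\frac1n\sum_i f_i$ over $\mathbb R^d$. Node $i$ holds $f_i$, and all nodes start at $0$.

**Notation.** We stack local vectors as $x=(x_1,\dots,x_n)$, and $n\times n$ matrices act blockwise. Put $\nabla F(x)=(\nabla f_i(x_i))_i$ and $J=\frac1n\mathbf 1\mathbf 1^\top$. Sequences vanish at negative times, and

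$$\partial u^{(t)}=u^{(t)}-u^{(t-1)},\qquad \|u\|_T^2=\sum_{t<T}\|u^{(t)}\|^2.$$

**Structures.** The optimizer at node $i$ receives a signal $r_i$ and returns a step $v_i$. The rest of the algorithm is its *structure*. Formally, a structure is a pair of causal maps $\mathcal X,\mathcal R$, possibly nonlinear and time-varying. Starting from $w^{(0)}=0$,

$$\begin{aligned}
&x=\mathcal X(w),\qquad g^{(t)}=\nabla F(x^{(t)}),\qquad r=\mathcal R(w,g),\\
&v_i^{(t)}=-P_i^{(t)}r_i^{(t)},\qquad w^{(t+1)}=w^{(t)}+v^{(t)}.
\end{aligned}\tag{2}$$

Here $w$ accumulates the steps, and the preconditioners $P_i^{(t)}$ are symmetric.

**Assumptions.**

**A.1** [SMOOTHNESS] Each $f_i$ is $L$-smooth and bounded below. We write $\Delta=\frac1n\sum_i(f_i(0)-\inf f_i)$.

**A.2** [GRADIENT NOISE, used only in Sec. 3] Given the past, the stochastic gradients are unbiased, are independent across nodes, and have variance at most $\sigma^2$.

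**A.3** [SETTLING] There are matrices $X,A,K\in\mathbb R^{n\times n}$, called the *gains*, and a constant $\tau$ such that, for all $d$, $T$ and inputs,

$$\|x-Xw\|_T\le\tau\|\partial w\|_T,\qquad \|r-Ag-Kw\|_T\le\tau(\|\partial w\|_T+\|\partial g\|_T).$$

**A.4** [CONNECTIVITY] All $X_{ii}$ and $A_{ii}$ are positive. Draw an arc $j\to i$ if $K_{ij}\ne0$ or $A_{ik}X_{kj}\ne0$ for some $k$. This graph is strongly connected.

Assumption A.3 says that the communication scheme catches up when its inputs move slowly. Appendix A verifies it for the usual building blocks.

Table 1 gives examples. There $\lambda>0$, and $W$ is irreducible and doubly stochastic with positive diagonal. Passing $r$ through a momentum buffer does not change the gains.

Table 1: Gains of common structures. The last column follows from Theorem 1.

| Structure | Recursion | $X$ | $A$ | $K$ | Immune |
|---|---|---|---|---|---|
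| Adapt-while/then-communicate | $x^+=Wx+v$ or $W(x+v)$; $r=g$ | $J$ | $I$ | $0$ | no |
| Augmented gradient [CTA] | $x=w$; $r=g+\lambda(I-W)x$ | $I$ | $I$ | $\lambda(I-W)$ | iff $W=W^\top$ |
| Variant in [CTA, App. E.2] | $x=w$; $r=Wg+\lambda(I-W)x$ | $I$ | $W$ | $\lambda(I-W)$ | no |
| Control variate | $x^+=Wx+v$; $r=g+\lambda(w-x)$ | $J$ | $I$ | $\lambda(I-J)$ | no |
| Tracking | $x^+=Wx+v$; $r^+=Wr+g^+-g$ | $J$ | $J$ | $0$ | yes |

### 2.1 THE RECIPROCITY CONDITION

**Definition 1** *A structure is **immune** if there are $\bar p,C_0>0$, depending only on the structure and $L$, such that*

$$\sum_{t\ge0}\sum_i\langle r_i^{(t)},P_i^{(t)}r_i^{(t)}\rangle\le C_0\Delta\tag{3}$$

*for all $d$, all losses satisfying A.1, and all $0\preceq P_i^{(t)}\preceq\bar pI$.*

**Definition 2** *A structure is **reciprocal** if there are positive diagonal matrices $\Pi=\mathrm{diag}(\pi_i)$ and $C=\mathrm{diag}(c_i)$ with*

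$$\Pi A=X^\top C,\qquad \Pi K=(\Pi K)^\top\succeq0.\tag{4}$$

Define the *steady signal* $z(w)=A\nabla F(Xw)+Kw$. Under (4) we have $\Pi z=\nabla\mathcal L$, where

$$\mathcal L(w)=\sum_i c_if_i((Xw)_i)+\tfrac12\langle w,\Pi Kw\rangle.\tag{5}$$

**Theorem 1** *Consider a structure satisfying A.3 and A.4.*

1. *If it is reciprocal, then it is immune. Moreover, under A.1, if $0\prec p_-I\preceq P_i^{(t)}\preceq\bar pI$, then*
$$\frac1T\sum_{t<T}\|\nabla\mathcal L(w^{(t)})\|^2=O\Big(\frac{\Delta}{p_-T}\Big).$$
2. *Suppose it is not reciprocal, and fix $\delta>0$. There are quadratic losses, with all Hessian eigenvalues in some interval $[\mu,(1+\delta)\mu]\subset(0,L]$, and a finite $\kappa$ with the following property. For every sufficiently small $p>0$, some diagonal preconditioners with $(p/\kappa)I\preceq P_i^{(t)}\preceq pI$ give*
$$\limsup_{t\to\infty}\ \tfrac1t\log\|r^{(t)}\|>0.$$
*If full symmetric preconditioners are allowed, dimension $d=2n$ suffices.*

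*Thus a structure is immune if and only if it is reciprocal, even when only diagonal preconditioners are considered.*

The proof is in Appendices B and C. The following picture gives the intuition for part 2.

Take three nodes on a directed ring, with $r_i$ proportional to $x_i-x_{i-1}$. A preconditioner can turn a step almost through a right angle. Node $i$ can therefore circle $x_{i-1}$ at nearly constant distance, until its difference vector aligns with the preceding one. The three differences sum to zero, so the third is now as long as the other two together. Repeating this around the ring produces Fibonacci growth.

The proof shows that every non-reciprocal structure admits such a cycle. It then shows that, in higher dimension, diagonal preconditioners can imitate the turns.

### 2.2 CONSEQUENCES FOR ALGORITHM DESIGN

**Corollary 1** *Let $W$ be irreducible and row-stochastic. For any $\lambda>0$, the augmented-gradient structure is immune if and only if $W$ is reversible, that is, $\pi_iW_{ij}=\pi_jW_{ji}$ for some positive $\pi$.*

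In particular, it is not immune on a static directed exponential graph with non-symmetric, doubly stochastic weights.

**Fixed point condition.** Call $w$ a fixed point if $z(w)=0$. Call a structure *exact* if, for all scalar losses $f_i(x)=\frac L2(x-a_i)^2$, fixed points exist and all of them satisfy $Xw=Ja$.

**Corollary 2** *Consider an immune structure satisfying A.3 and A.4.*

1. *If $A$ is diagonal, then so is $X$. With $x=Xw$, there is a symmetric $B\succeq0$ such that*
$$z_i=A_{ii}\big(\nabla f_i(x_i)+c_i^{-1}(Bx)_i\big).$$
2. *If the structure is exact, then $A=b\mathbf 1^\top$ for a positive vector $b$.*

The first part says that the augmented gradient is forced when gradients stay local. The second says that an exact immune method delivers the average gradient to every optimizer. Since $n\ge2$, no structure in the class is immune, exact and gradient-local at once.

Correct fixed points alone do not give immunity. The control-variate structure in Table 1 is exact, yet it can diverge.

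**Remark 1** *Scalar step sizes do not reveal the obstruction. Consider the augmented-gradient structure with convex losses, any stochastic $W$, and a fixed point $x^\star$. Node-wise scalar steps of size at most $1/(L+\lambda)$ never increase $\max_i\|x_i-x_i^\star\|$.*

**Remark 2** *Theorem 1 concerns worst-case preconditioner sequences. It does not assert that the particular sequence produced by Adam diverges, and its diagonal examples have very large dimension. Structures whose signal never settles, such as a penalty with a changing weight matrix, fall outside A.3.*

## 3 TRACK THEN ADAPT

Corollary 2 singles out tracking. We now analyze it with stochastic gradients and uncoordinated optimizers.

**Tracking filter.** Let $W$ be doubly stochastic with $\rho=\|W-J\|<1$. Define $y=\mathcal Gu$ by

$$y_i^{(t)}=\partial u_i^{(t)}+\sum_jW_{ij}\Big[(1+\eta)y_j^{(t-1)}-\eta\big(y_j^{(t-2)}+\partial u_j^{(t-1)}\big)\Big].\tag{6}$$

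For general $W$, take $\eta=0$ and put $\theta=1/(1-\rho)$. If $W$ is symmetric and positive semidefinite, one may instead take

$$\eta=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}},\qquad\theta=\frac2{\sqrt{1-\rho}}.$$

---

**Algorithm 1** Track then adapt

---

**Initialize** $w^{(0)}=0$ and choose $0<\alpha\le1/\theta$.

**For** $t=0,\dots,T-1$, each node $i$ **does**

1. $x_i^{(t)}=(\mathcal Gw)_i^{(t)}$ ▷ average the steps
2. Sample a stochastic gradient $\hat g_i^{(t)}$ at $x_i^{(t)}$
3. $r_i^{(t)}=(1-\alpha)r_i^{(t-1)}+\alpha(\mathcal G\hat g)_i^{(t)}$ ▷ track the gradient
4. Choose $v_i^{(t)}$ and set $w_i^{(t+1)}=w_i^{(t)}+v_i^{(t)}$ ▷ local optimizer

---

Each iteration uses one exchange of two vectors. Write $\bar x=\frac1n\sum_ix_i$ and

$$\varepsilon_T=\frac{L\Delta}{\alpha T}+\frac{\alpha\sigma^2}n+\theta\alpha^2\sigma^2.$$

**Theorem 2** *Assume A.1 and A.2, and let $\kappa\ge1$. The steps may depend arbitrarily on all samples drawn so far. The following hold with absolute constants.*

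1. *If $v_i^{(t)}=-P_i^{(t)}r_i^{(t)}$, where $(p/\kappa)I\preceq P_i^{(t)}\preceq pI$ and $p=\alpha/(40L)$, then*
$$\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla f(\bar x^{(t)})\|^2+\frac{L^2}n\sum_i\|x_i^{(t)}-\bar x^{(t)}\|^2\Big]=O(\kappa\varepsilon_T).$$
2. *If $\|v_i^{(t)}\|\le\gamma$ and $-\langle r_i^{(t)},v_i^{(t)}\rangle\ge\gamma\|r_i^{(t)}\|/\kappa$, where $\gamma=\sqrt{\alpha\Delta/(LT)}$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^{(t)})\|=O(\kappa\sqrt{\varepsilon_T}).$$

*For $\alpha=\min\{1/\theta,\ (nL\Delta/(\sigma^2T))^{1/2},\ (L\Delta/(\theta\sigma^2T))^{1/3}\}$,*

$$\varepsilon_T=O\Big(\sqrt{\frac{L\Delta\sigma^2}{nT}}+\theta^{1/3}\Big(\frac{L\Delta\sigma}T\Big)^{2/3}+\frac{\theta L\Delta}T\Big).$$

The proof is in Appendix D.

**Remark 3** *Part 1 covers Adam with unsynchronized local second moments and any $\beta_2$. If the stochastic gradients are entrywise bounded by $G$ and the offset is $\epsilon$, then $\kappa=1+G/\epsilon$. Unlike Theorem 1 of [CTA], the bound tends to zero at a fixed batch size. Part 2 covers normalized, sign and orthogonalized updates, which may differ between nodes.*

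**Remark 4** *The ingredients of Algorithm 1 are known (see Sec. 1), and sharper lower-order terms are available without preconditioning. The new feature of Theorem 2 is its uniformity over local optimizers.*

## 4 CONCLUSION AND FUTURE WORKS

Within the class (2), tolerance of local adaptivity is decided by the algebraic test (4). Transient features such as momentum or delay affect only the constants. Two quantitative questions remain open. One is the largest eigenvalue ratio $\kappa$ that a given non-reciprocal structure tolerates. The other is the smallest dimension in which diagonal preconditioners destabilize it.

## REFERENCES

[CTA] *Communicate Then Adapt: An Effective Decentralized Adaptive Method for Deep Training.* Manuscript.

M. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.*, 1992.

C. Carathéodory. Untersuchungen über die Grundlagen der Thermodynamik. *Math. Ann.*, 1909.

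G. Carnevale, F. Farina, I. Notarnicola, and G. Notarstefano. GTAdam: Gradient tracking with adaptive momentum for distributed online optimization. *IEEE Trans. Control Netw. Syst.*, 2023.

X. Chen, B. Karimi, W. Zhao, and P. Li. On the convergence of decentralized adaptive gradient methods. Preprint, 2021.

X. Chen, I. Kuruzov, and G. Scutari. A line-search-free method for adaptive decentralized optimization. arXiv:2605.00711, 2026.

D. Ghaderyan and S. Werner. AdGT: Decentralized gradient tracking with adaptive per-agent stepsizes. arXiv:2504.15196, 2025.

K. Huang, S. Pu, and A. Nedić. An accelerated distributed stochastic gradient method with momentum. Preprint, 2024.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.

J. Li, X. Chen, S. Ma, and M. Hong. Problem-parameter-free decentralized nonconvex stochastic optimization. Preprint, 2024.

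D. Monderer and L. Shapley. Potential games. *Games Econ. Behav.*, 1996.

P. Nazari, D. A. Tarzanagh, and G. Michailidis. DADAM: A consensus-based distributed adaptive gradient method for online optimization. Preprint, 2019.

A. Nedić, A. Olshevsky, W. Shi, and C. Uribe. Geometrically convergent distributed optimization with uncoordinated step-sizes. *ACC*, 2017.

Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

A. Olshevsky. Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control. arXiv:1411.4186, 2014.

P. Oswald. On the convergence rate of SOR: A worst case estimate. *Computing*, 1994.

S. Pu, W. Shi, J. Xu, and A. Nedić. Push–pull gradient methods for distributed optimization in networks. *IEEE Trans. Automat. Control*, 2021.

Y. Sun and D. Tao. A consistency principle for federated learning. arXiv:2611.39510, 2026.

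B. Van Scoy and L. Lessard. A universal decomposition for distributed optimization algorithms. *IEEE Control Syst. Lett.*, 2022.

J. C. Willems. Dissipative dynamical systems, Parts I and II. *Arch. Ration. Mech. Anal.*, 1972.

## A NOTATIONS AND PRELIMINARIES

**Notations.** Write $g_0=\nabla F(0)$, $z^{(t)}=z(w^{(t)})$ and $e=r-z$. Assumption A.1 gives $\|g_0\|^2\le2nL\Delta$. Also, $\|\partial w\|_T\le\|v\|_T$.

**Maps that settle.** Say that a causal map $\mathcal F$ has gain $F_0$ if $\|\mathcal Fu-F_0u\|_T\le\tau\|\partial u\|_T$ for all $u$ and $T$. Then

$$\|\partial\mathcal Fu\|_T\le(\|F_0\|+2\tau)\|\partial u\|_T.\tag{7}$$

Hence gains add under sums and multiply under composition.

The gossip recursion $y^{(t)}=W_ty^{(t-1)}+\partial u^{(t)}$ satisfies

$$y^{(t)}-F_0u^{(t)}=\sum_{s\le t}(W_t\cdots W_{s+1}-F_0)\,\partial u^{(s)}.$$

By Young's convolution inequality, it has gain $F_0$ whenever these products approach $F_0$ at a uniform geometric rate. This includes periodic averaging.

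A bounded delay has gain $I$. So does any map with $\|y^{(t)}-u^{(t)}\|\le q\|y^{(t-1)}-u^{(t)}\|$ for a fixed $q<1$. This covers momentum and contractive compression of differences. The gains in Table 1 follow.

**Lemma 1** *Under A.1 and A.3, there is a constant $\tau_1$, depending only on the structure and $L$, such that every step sequence satisfies*

$$\|e\|_T\le\tau_1(\|g_0\|+\|v\|_T).$$

**Proof.** A.3 gives $x^{(0)}=0$. By (7),

$$\|\partial g\|_T\le\|g_0\|+L(\|X\|+2\tau)\|v\|_T.$$

Write $e=(r-Ag-Kw)+A(\nabla F(x)-\nabla F(Xw))$ and apply A.3 to both terms. ∎

## B RECIPROCAL STRUCTURES

### B.1 PROOF OF THEOREM 1, PART 1

The function (5) is $L'$-smooth, with $L'$ independent of $d$, and $\mathcal L(0)-\inf\mathcal L\le n\|C\|\Delta$. Sum its descent inequality, use $\nabla\mathcal L=\Pi(r-e)$, and apply Lemma 1:

$$-\sum_{t<T}\langle\Pi r^{(t)},v^{(t)}\rangle\le n\|C\|\Delta+\frac{L'}2\|v\|_T^2+\|\Pi\|\|e\|_T\|v\|_T\le C_1\Delta+C_2\|v\|_T^2.$$

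The constants $C_1,C_2$ depend only on the structure and $L$.

Let $D_T$ be the sum in (3) over $t<T$. The left side above is at least $\pi_{\min}D_T$. Since $P^2\preceq\bar pP$, we have $\|v\|_T^2\le\bar pD_T$. Taking $\bar p=\pi_{\min}/(2C_2)$ gives $D_T\le2C_1\Delta/\pi_{\min}$, which is (3).

If also $P_i^{(t)}\succeq p_-I$, then $\|r\|_T^2\le D_T/p_-$. Lemma 1 gives $\|e\|_T^2=O(\Delta)$, so $\|\Pi z\|_T^2=O(\Delta/p_-)$. ∎

### B.2 PROOFS OF THE COROLLARIES

**Corollary 1.** With $X=A=I$, condition (4) asks for a positive $\Pi$ such that $\Pi(I-W)$ is symmetric and positive semidefinite. Symmetry is reversibility. It makes this matrix a weighted graph Laplacian, which is positive semidefinite. ∎

**Corollary 2.** By Theorem 1, (4) holds. If $A$ is diagonal, then so is $X^\top=\Pi AC^{-1}$. Part 1 follows with $B=X^{-1}\Pi KX^{-1}$.

For part 2, take any $a$ with $Ja=0$. The function $\mathcal L$ is convex, so a fixed point $w$ minimizes it. Exactness gives $Xw=0$, and hence $\mathcal L(0)\le\mathcal L(w)$. Thus $0$ is also a minimizer, and $0=z(0)=-LAa$. So $A$ vanishes on $\mathbf 1^\perp$. This means $A=b\mathbf 1^\top$, with $b_i=A_{ii}>0$. ∎

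## C NON-RECIPROCAL STRUCTURES: PROOF OF THEOREM 1, PART 2

### C.1 THE SLOW FLOW

For quadratic losses with Hessians $Q_k$, we have $z(w)=Mw+Ag_0$, where $M$ has the symmetric blocks

$$M_{ij}=K_{ij}I+\sum_kA_{ik}X_{kj}Q_k.\tag{8}$$

We first study the flow $\dot w=-Bz$, that is, $\dot z=-MBz$.

A *control* is a finite list of pieces $(B_a,s_a)$, where $s_a>0$ and $B_a$ is block diagonal with $\|B_a\|\le1$. Its transition matrix is

$$\Phi=e^{-s_mMB_m}\cdots e^{-s_1MB_1}.$$

Let $E_i$ embed $\mathbb R^d$ as block $i$. We use two classes of controls.

- In an *elementary* control, each $B_a$ is $E_iE_i^\top$ or $E_iSE_i^\top$, with $S$ skew-symmetric. The node $i$ may change between pieces.
- In a *diagonal* control, each $B_a$ is a nonnegative diagonal matrix.

For either class, let $V$ be the set of vectors whose orbit under the transition matrices is bounded. It is a subspace invariant under these matrices. By differentiation, it is also invariant under every generator $MB$. Call the class *expanding* if $V=\{0\}$.

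We use two facts.

**(F1)** An expanding class contains a finite family of controls such that

$$\min_{\|z\|=1}\max_\Phi\|\Phi z\|>3.\tag{9}$$

This follows from compactness of the sphere. Inequality (9) survives small perturbations of the controls.

**(F2)** Take a finite set of matrices. If the largest norm of a product of length $k$ grows exponentially in $k$, then some product has spectral radius above $1$ (Berger & Wang, 1992).

### C.2 A BOUNDED ORBIT FORCES A POTENTIAL

**Lemma 2** *Let $d\ge2$. Suppose every $M_{ii}$ is invertible and the graph of nonzero blocks of $M$ is strongly connected. If the elementary controls are not expanding, then $\Pi M$ is symmetric and positive semidefinite for some positive diagonal $\Pi\in\mathbb R^{n\times n}$.*

**Proof.** Take $z\in V$ with $z_j\ne0$. The vectors $z_j$ and $Sz_j$, for skew $S$, span $\mathbb R^d$. Invariance therefore gives $\operatorname{range}(ME_j)\subset V$. If $M_{ij}\ne0$, this range contains a vector with nonzero block $i$. Repeating the argument along arcs gives $U:=\operatorname{range}M\subset V$.

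The subspace $U$ is invariant under all flows. The skew pieces generate a group, because $-S$ undoes $S$. This group is bounded on $U$. Averaging over its compact closure gives an invariant inner product $\langle\cdot,H\cdot\rangle$ on $U$.

Fix $i$ and put $\ell(z)=(M^\top Hz)_i$. Differentiating $\langle z,Hz\rangle$ along a skew piece gives $\langle\ell(z),Sz_i\rangle=0$ for all $z\in U$ and all skew $S$. In coordinates,

$$\ell_a(z)\,z_{i,b}=\ell_b(z)\,z_{i,a}\qquad(a\ne b).$$

Since $M_{ii}$ is invertible, the coordinates of $z_i$ are independent linear forms on $U$. Hence $\ell_a$ vanishes on the kernel of $z_{i,a}$ and is a multiple of it. The same identity shows that the multiple does not depend on $a$. Call it $\pi_i$.

We have shown that $M^\top Hz=\Pi z$ on $U$. Substituting $z=Mw$ gives

$$\Pi M=M^\top HM\succeq0.$$

As $ME_i$ is injective, $\pi_iM_{ii}\succ0$. If $\pi_i<0$, then $M_{ii}\prec0$. The piece $E_iE_i^\top$ would then give $\dot z_i=-M_{ii}z_i$ and an unbounded orbit in $U$. So every $\pi_i$ is positive. ∎

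**Lemma 3** *If the structure is not reciprocal, then the elementary controls are expanding for some Hessians on $\mathbb R^{2n}$ with spectra in an interval $(\mu,(1+\delta)\mu)\subset(0,L)$.*

**Proof.** For each small $\mu$, choose diagonal $Q_k$ with entries in this interval such that $I,Q_1,\dots,Q_n$ are linearly independent and every $M_{ii}$ is invertible. A generic choice works, because $2n\ge n+1$ and $A_{ii}X_{ii}\ne0$. By (8), the nonzero blocks of $M$ are the arcs in A.4.

Suppose none of these instances is expanding. Lemma 2 gives $\pi_iM_{ij}=\pi_jM_{ji}$. By linear independence,

$$\pi_iK_{ij}=\pi_jK_{ji},\qquad\pi_iA_{ik}X_{kj}=\pi_jA_{jk}X_{ki}.\tag{10}$$

Taking $j=k$ gives $\Pi A=X^\top C$, with $c_k=\pi_kA_{kk}/X_{kk}>0$.

Equations (10) determine $\pi_i/\pi_j$ along each arc. After normalization, $\Pi$ is therefore independent of $\mu$. Letting $\mu\to0$ in $\Pi M\succeq0$ gives $\Pi K\succeq0$. The structure is then reciprocal, a contradiction. ∎

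### C.3 DIAGONAL CONTROLS IMITATE ROTATIONS

**Lemma 4** *If the structure is not reciprocal, then the diagonal controls are expanding for some Hessians, in some dimension, with spectra in the interval of Lemma 3.*

**Proof.** Start with the instance of Lemma 3.

*Step 1: an unstable product of moves.* By (F1) and (F2), some elementary control has a transition matrix of spectral radius above $1$.

Define a *move* to be a matrix

$$I-ME_i(H^{-1}+S)^{-1}E_i^\top,\qquad H=\int_0^se^{-tM_{ii}}\,dt\succ0,\qquad S^\top=-S.$$

A piece $(E_iE_i^\top,s)$ gives the move with $S=0$. For an invertible skew matrix $S_0$,

$$(H^{-1}+kS_0^{-1})^{-1}=S_0/k+O(k^{-2}).$$

The $k$-th power of the corresponding move therefore tends to $\exp(-ME_iS_0E_i^\top)$. In even dimension, the invertible skew matrices are dense among the skew matrices.

Hence some product $\Phi$ of finitely many moves has spectral radius above $1$. Fix it, with data $(i_a,s_a,H_a,S_a)$ for $a=1,\dots,m$.

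*Step 2: a small matrix with a large triangular part.* Let $N\ge3$, $q=N^2$ and $h_N=\sum_{k=1}^N1/k$. Define a skew circulant $q\times q$ matrix by

$$\Sigma_{j,j-k}=-\Sigma_{j-k,j}=\frac1{kh_N}\qquad(1\le k\le N),$$

with indices modulo $q$ and all other entries zero.

Its eigenvalues have modulus $2|\sum_{k\le N}\sin(k\omega)/k|/h_N$. These sine sums are uniformly bounded, so $\|\Sigma\|\to0$ as $N\to\infty$.

Let $\Lambda$ be the strictly lower triangular part of $\Sigma$. All its row sums lie in $[-1,1]$, and all but $2N$ of them equal $1$. With $u=\mathbf 1/\sqrt q$,

$$\|\Lambda-\Lambda^\top\|\to0,\qquad\|\Lambda u-u\|\to0.\tag{11}$$

*Step 3: lifting the moves.* Enlarge each node's space to $\mathbb R^d\otimes(\mathbb R^q)^{\otimes m}$. Let $\Sigma_a$ and $\Lambda_a$ act on the $a$-th copy of $\mathbb R^q$, and put $\mathbf u=u^{\otimes m}$. Define

$$\tilde Q_k=Q_k\otimes I+\frac1{A_{kk}X_{kk}}\sum_{a:\,i_a=k}S_a\otimes\Sigma_a.$$

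These matrices are symmetric, and for large $N$ their spectra lie in the required interval. The corresponding matrix (8) satisfies $\tilde M=M\otimes I+o(1)$ in operator norm.

To imitate move $a$, split the coordinates of node $i=i_a$ into $q$ slices according to their $a$-th index. Visit the slices in order. On each slice, run the flow for time $s_a$, with $B$ the coordinate projection onto that slice. This is a diagonal control.

With respect to these slices, the strictly lower block-triangular part of $\tilde M_{ii}$ is exactly $S_a\otimes\Lambda_a$. Indeed, every term other than $S_a\otimes\Sigma_a$ is block diagonal. Let $\tilde D$ be the block-diagonal part of $\tilde M_{ii}$, and put

$$\tilde H=\int_0^{s_a}e^{-t\tilde D}dt=H_a\otimes I+o(1).$$

The displacement of a slice is its block of $-\tilde H$ applied to its current signal. That signal includes the effect of the earlier slices. So if the sweep starts from the signal $\tilde z$, the total displacement $\tilde y$ solves

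$$(\tilde H^{-1}+S_a\otimes\Lambda_a)\,\tilde y=-\tilde z_i.\tag{12}$$

The symmetric part of the matrix in (12) is

$$\tilde H^{-1}+\tfrac12S_a\otimes\Sigma_a=H_a^{-1}\otimes I+o(1).$$

The inverse of that matrix is therefore bounded uniformly for large $N$. By (11), the matrix maps $y\otimes\mathbf u$ to $((H_a^{-1}+S_a)y)\otimes\mathbf u+o(1)$. Consequently, if $\tilde z=z\otimes\mathbf u+o(1)$, then

$$\tilde y=-\big((H_a^{-1}+S_a)^{-1}z_i\big)\otimes\mathbf u+o(1).$$

Thus the sweep reproduces move $a$ up to $o(1)$. The transition matrix $\tilde\Phi$ of all $m$ sweeps satisfies

$$\tilde\Phi(z\otimes\mathbf u)=(\Phi z)\otimes\mathbf u+o(1)\tag{13}$$

for each $z$.

*Step 4: from approximation to instability.* Cyclic shifts of the $m$ indices form a finite group of coordinate permutations commuting with $\tilde M$. Conjugating $\tilde\Phi$ by a shift therefore gives the transition matrix of another diagonal control. Let $\bar\Phi$ be the average of these conjugates.

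The average of the shifts is the orthogonal projection onto $\mathbb R^{nd}\otimes\mathbf u$. Hence $\bar\Phi$ preserves this subspace, and by (13) it acts there as $\Phi+o(1)$. The subspace has fixed dimension, so $\bar\Phi$ has spectral radius above $1$ for large $N$. Fix such an $N$.

The power $\bar\Phi^k$ is a convex combination of products of $k$ conjugates, so the largest norm of these products grows exponentially. By (F2), some diagonal control has a transition matrix $\Psi$ of spectral radius above $1$.

*Step 5: every nonzero orbit is unbounded.* Perturb the $\tilde Q_k$ slightly and generically, keeping them symmetric. The spectral bounds on the Hessians and on $\Psi$ persist. Now all entries of each $\tilde M_{ii}$ are nonzero, and $\tilde M_{ij}\ne0$ on each arc. So $\tilde M$ is irreducible as a scalar matrix.

If a vector in $V$ has a nonzero coordinate, invariance puts the corresponding column of $\tilde M$ in $V$. By irreducibility, $V\ne\{0\}$ would imply $\operatorname{range}\tilde M\subset V$.

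However, $\Psi-I$ maps into $\operatorname{range}\tilde M$. This range therefore contains the real and imaginary parts of an unstable eigenvector of $\Psi$. One of them has an unbounded orbit. Hence $V=\{0\}$. ∎

### C.4 FROM THE FLOW TO THE ALGORITHM

Take the instance of Lemma 4, or that of Lemma 3 for the full-matrix claim. Choose the linear terms of the losses so that $Ag_0\ne0$.

Take a finite family of controls satisfying (9). Replace every $B$ by $(1-\beta)B+\beta I$, with $\beta\in(0,1)$ small enough to preserve (9). Now $\|B\|\le1$ and $\langle Ba,a\rangle\ge\beta\|a\|^2$ for all $a$.

For $0<h\le1$, *playing* a control means taking $v^{(t)}=-hB_ar^{(t)}$ for $\lceil s_a/h\rceil$ iterations, piece by piece. Run the algorithm in phases. Let $\zeta_j$ be the steady signal at the start of phase $j$. In that phase, play a control with $\|\Phi\zeta_j\|\ge3\|\zeta_j\|$.

**Lemma 5** *For all sufficiently small $h$, we have $\|\zeta_{j+1}\|\ge2\|\zeta_j\|$ for every $j$.*

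**Proof.** Choose $s$, independent of $h$, such that each phase has at most $s/h$ iterations. Put $\Gamma=e^{s\|M\|}$. The true dynamics are

$$z^{(t+1)}=(I-hMB^{(t)})z^{(t)}-hMB^{(t)}e^{(t)}.\tag{14}$$

Within a phase, products of the matrices $I-hMB^{(t)}$ have norm at most $\Gamma$. For small $h$, the product over a whole phase is within $1/2$ of its $\Phi$.

We show by induction on time that, during phase $j$, the solution of (14) stays within $\|\zeta_j\|/2$ of the solution with $e=0$ started from $\zeta_j$. At the end of the phase, this gives the doubling.

Suppose the claim holds through time $t$ in phase $j$. All earlier phases doubled the signal, and $\|z\|\le2\Gamma\|\zeta_l\|$ so far in each phase $l\le j$. Therefore

$$\|z\|_{t+1}^2\le\frac sh\cdot4\Gamma^2\cdot\frac43\|\zeta_j\|^2.$$

Apply Lemma 1 with $\|v\|_{t+1}\le h(\|z\|_{t+1}+\|e\|_{t+1})$. If $h\tau_1\le1/2$, then

$$\|e\|_{t+1}\le2\tau_1\big(\|g_0\|+3\Gamma\sqrt s\,\|\zeta_j\|\big)\le C_3\|\zeta_j\|.$$

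The constant $C_3$ is independent of $h$ and $j$, because $\|\zeta_j\|\ge\|Ag_0\|>0$.

By Cauchy–Schwarz, the deviation at time $t+1$ is at most $\Gamma\|M\|\sqrt{sh}\,C_3\|\zeta_j\|$. For small $h$ this is at most $\|\zeta_j\|/2$, which closes the induction. ∎

Thus $\|z\|$ reaches $2^j\|Ag_0\|$ within $js/h$ iterations. Since $\|z^{(t+1)}-z^{(t)}\|\le h\|M\|\|r^{(t)}\|$, the signal $r$ grows exponentially along a subsequence.

**The preconditioners are admissible.** In the diagonal case, take $P=hB$, $p=h$ and $\kappa=1/\beta$.

In the elementary case, put $a=r_i^{(t)}$ and $y=B_ia$, where $B_i$ is block $i$ of the current $B$. For $a\ne0$, use the BFGS matrix

$$\hat P=I-\frac{aa^\top}{\|a\|^2}+\frac{yy^\top}{\langle y,a\rangle}.$$

For $a=0$, take $\hat P=I$. Then $\hat Pa=y$ and $0\preceq\hat P\preceq(2/\beta)I$.

When $a\ne0$, at most two eigenvalues differ from $1$, and $\det\hat P=\langle y,a\rangle/\|a\|^2\ge\beta$. Hence $\hat P\succeq(\beta^2/2)I$. Take $P_i^{(t)}=h\hat P$, $p=2h/\beta$ and $\kappa=4/\beta^3$.

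In both cases $\kappa$ is independent of $h$. This completes the proof of Theorem 1. ∎

## D CONVERGENCE ANALYSIS OF ALGORITHM 1

**The filter.** Recursion (6) gives $(\mathcal Gu)^{(t)}=\sum_{s\le t}G_{t-s}\,\partial u^{(s)}$, where $G_{-1}=G_0=I$ and

$$G_{s+1}=W\big((1+\eta)G_s-\eta G_{s-1}\big).$$

We have $JG_s=J$ and

$$\|G_s-J\|\le\sqrt2\,(1-1/\theta)^s.\tag{15}$$

For $\eta=0$ this is immediate.

For the accelerated choice we follow Olshevsky (2014). On a $1$-smooth, $\mu$-strongly convex function $\phi$ with minimum $\phi(0)=0$, the constant-momentum method satisfies (Nesterov, 2004, Sec. 2.2)

$$\phi(y_s)\le(1-\sqrt\mu)^s\big(\phi(y_0)+\mu y_0^2/2\big).$$

Apply this with $\phi(y)=(1-\lambda)y^2/2$ and $\mu=1-\rho$, for each eigenvalue $\lambda\in[0,\rho]$ of $W$. It gives $\|G_s-J\|^2\le2(1-\sqrt{1-\rho})^s$, which implies (15).

**Kernel bounds.** For a convolution $\mathcal F$ with kernel $(F_s)$, write $|\mathcal F|_k=(\sum_s\|F_s\|^k)^{1/k}$. Young's inequality gives

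$$\|\mathcal Fu\|_T\le|\mathcal F|_1\|u\|_T,\qquad|\mathcal F\mathcal F'|_k\le|\mathcal F|_k|\mathcal F'|_1.$$

Let $\mathcal E$, $\mathcal M$ and $\mathcal N$ have kernels $G_s-J$, $\alpha(1-\alpha)^s$ and $(1-\alpha)^{s+1}$, respectively. Then $\mathcal G=J+\mathcal E\partial$ and $I-\mathcal M=\mathcal N\partial$. Moreover,

$$|\mathcal E|_1\le\sqrt2\theta,\quad|\mathcal E|_2^2\le2\theta,\quad|\mathcal M|_1=1,\quad|\mathcal M\partial|_1\le2\alpha,\quad|\mathcal N|_1,\ |\mathcal N|_2^2\le1/\alpha.$$

We have $r=\mathcal A\hat g$, where $\mathcal A=J\mathcal M+\mathcal E\mathcal M\partial$. Also $\mathcal A-J=\mathcal B\partial$, where $\mathcal B=\mathcal E\mathcal M-J\mathcal N$. Since $\alpha\theta\le1$,

$$|\mathcal A|_1\le4,\qquad|\mathcal B|_1\le3/\alpha,\qquad|\mathcal B|_2\le3/\sqrt\alpha.$$

**Signal error.** Put $\xi=\hat g-g$ and $g^\circ=\nabla F(Jw)$. Since $Jx=Jw$, every block of $z=Jg^\circ$ equals $\nabla f(\bar x)$. Decompose

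$$r-z=\mathcal A(g-g^\circ)+\mathcal B\,\partial g^\circ+\mathcal A\xi.$$

Here $\|x-Jw\|_T\le\sqrt2\theta\|v\|_T$. The sequence $\partial g^\circ$ equals $g_0$ at time zero, and its remainder has norm at most $L\|v\|_T$. Therefore, on every sample path,

$$\|r-z\|_T\le R+\frac{9L}\alpha\|v\|_T,\qquad R:=\frac{3\|g_0\|}{\sqrt\alpha}+\|\mathcal A\xi\|_T.\tag{16}$$

The two summands of $\mathcal A$ have orthogonal ranges, and $\xi$ is a martingale difference sequence. By A.2, $\mathbb E\|J\xi^{(t)}\|^2\le\sigma^2$ and $\mathbb E\|\xi^{(t)}\|^2\le n\sigma^2$. Hence

$$\mathbb E\|\mathcal A\xi\|_T^2\le T\big(\alpha\sigma^2+8n\theta\alpha^2\sigma^2\big),\qquad\mathbb ER^2\le36\,nT\varepsilon_T.\tag{17}$$

**Descent.** Smoothness gives

$$nf(\bar x^{(t+1)})\le nf(\bar x^{(t)})+\langle z^{(t)},v^{(t)}\rangle+\tfrac L2\|v^{(t)}\|^2.$$

Summing and using (16),

$$D:=-\sum_{t<T}\langle r^{(t)},v^{(t)}\rangle\le n\Delta+R\|v\|_T+\frac{10L}\alpha\|v\|_T^2.\tag{18}$$

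**Proof of Theorem 2.** In part 1, $\|v\|_T^2\le pD$, so $R\|v\|_T\le pR^2+D/4$. With $p=\alpha/(40L)$, inequality (18) gives

$$D/p\le80nL\Delta/\alpha+2R^2.$$

Moreover, $\|r\|_T^2\le\kappa D/p$. By (16),

$$\|z\|_T\le R+2\sqrt{\kappa D/p}.$$

The consensus error satisfies $L^2\|x-Jx\|_T^2\le2L^2\theta^2pD\le D/p$. Taking expectations, using (17) and dividing by $nT$ proves part 1.

In part 2, $\|v\|_T\le\gamma\sqrt{nT}$ and $D\ge(\gamma/\kappa)\sum_{i,t}\|r_i^{(t)}\|$. Combining (16), (18) and Cauchy–Schwarz gives

$$\frac1T\sum_{t<T}\|\nabla f(\bar x^{(t)})\|\le\kappa\Big(\frac\Delta{\gamma T}+\frac{2R}{\sqrt{nT}}+\frac{19L\gamma}\alpha\Big).$$

Both $\Delta/(\gamma T)$ and $L\gamma/\alpha$ equal $\sqrt{L\Delta/(\alpha T)}$, so (17) proves part 2.

Finally, substituting the stated $\alpha$ into $\varepsilon_T$ gives the last bound. ∎
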